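\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{The Worst-Case Cost of Additive Carryover in Instrumented Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The staggered instrumented difference-in-differences design of Miyaji (2024) rules out effects of past treatments. This paper studies how far that restriction can be relaxed. We allow additive effects lasting up to $L$ further periods, with complier averages that are stable over time within a cohort. With $n>L$ post-exposure periods the cumulative effect is identified, but sampling noise and violations of parallel trends are amplified by a factor that depends on the first stage path. Put $m=n-L$ and $\lambda=n/m$. Over paths whose complier share is at least $c$ in every post-exposure period, where $0<c\le1/3$, we show that the worst-case factor is $(\min\{\lambda,m\}/c)^{\Theta(\lambda)}$, with absolute constants in the exponent. For fixed $c$, it is therefore bounded if and only if $L/n$ stays away from one. For an absorbing treatment, the worst-case factor is $(1/c)^{\Theta(\lambda)}$. If the direction of monotonicity may change across periods, a bounded factor requires at least order $L^2$ periods.
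\end{abstract}

\section{Introduction}
Many treatments that are instrumented by the timing of a policy, such as insurance coverage or job training, keep affecting outcomes after they are received. \citet{Miyaji} formalizes this use of policy timing as a staggered instrumented difference-in-differences (DID-IV) design, and shows that Wald-DID estimands identify cohort specific complier effects. His framework lets units move in and out of treatment. However, its no carryover assumption (his Assumption 2) requires that only the current treatment matters for the outcome.

In this paper, we ask how much carryover the design can bear. We let the outcome depend additively on the current treatment and its first $L$ lags. We also require the average effect of each lag among compliers to be stable over time within a cohort, a restriction that Miyaji does not need. Our target is the sum of the lag effects, which we call the cumulative effect.

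We start with identification, which needs only $L+1$ post-exposure periods. The identifying formula is a weighted average of Wald-DID estimands, but its weights can be large and of both signs. We summarize their size by an amplification factor $\Gamma$, which depends only on $L$ and on the path of complier shares. This factor gives the sharp sensitivity of the cumulative effect to violations of parallel trends. It also governs the attainable estimation error when serial correlation is unrestricted.

Our main result determines the worst case of $\log\Gamma$ up to absolute constants. Suppose that a cohort is observed for $n=L+m$ post-exposure periods, and that its complier share is at least $c$ in each, where $0<c\le 1/3$. With $\lambda=n/m$, we show that
\[
\log\sup\Gamma\asymp\lambda\log\frac{\min\{\lambda,m\}}{c}.
\]
The lower bound limits any extension of the design. When carryover fills almost the whole window, errors can be amplified exponentially, even if all units have the same effects and take-up simply rises in two steps. The upper bound shows that nothing worse can happen. If $n\ge2L$, for example, then $\Gamma\le c^{-C}$ for an absolute constant $C$, however long the carryover and however irregular the first stage.

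We then examine the role of treatment adoption behavior. The term $\min\{\lambda,m\}$ is the cost of letting the treatment turn on and off, and it disappears when the treatment is absorbing. We also show that the upper bound depends on monotonicity having the same direction in all periods. If the direction may alternate, $\Gamma$ can be as large as $\frac12\exp\{L/(144\sqrt n)\}$, although every first stage is at least $1/3$ in absolute value.

Section \ref{sec2} introduces the design, and Section \ref{sec3} treats estimation. Section \ref{sec4} states the main result. Section \ref{sec5} gives extensions, and Section \ref{sec6} concludes. The Appendix contains the proofs.

\subsection*{Related literature}
This paper belongs to the literature on DID-IV and fuzzy DID designs \citep{HHL,dCDH,Miyaji,RP}. The closest work on carryover concerns a static instrument and an absorbing treatment. \citet[Theorem 2]{Angrist} and \citet[Proposition 3.2]{FT} identify dynamic complier effects by solving a square triangular system, under stability assumptions similar to ours. Their solution resembles the recursion of \citet{CFR}. Our identification argument adapts theirs, and we do not claim it as new. The square system is our case $m=1$. Our contribution is the worst-case conditioning of the cumulative effect for every lag length and window length, for which we know of no earlier matching bounds.

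The link between $\Gamma$ and optimal procedures is an instance of the duality in \citet{Donoho}, and our treatment of bounded violations follows \citet{RR}. Bounds for inverses of square triangular Toeplitz matrices, under shape restrictions on their entries, appear in \citet{BMF} and \citet{FSZ}. We need no such shape restriction, because we bound one linear functional in a rectangular system.

Our upper bound can be read as a quantitative version, for that functional, of the convolution theorem of \citet{Titchmarsh}. Its proof combines a canonical product with a multiplier of the type constructed by \citet{Ingham}, a device familiar from control theory \citep{FR}. The use of zero counts for power series with bounded coefficients is in the spirit of \citet{BEK}.

\section{Staggered DID-IV designs with carryover}\label{sec2}
In this section, we replace the no carryover assumption and define the amplification factor.

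\subsection{Set up}
We observe $N$ i.i.d.\ units in periods $1,\dots,T$, with outcomes $Y_{i,t}$ and binary treatments $D_{i,t}$. Unit $i$ is exposed to the instrument from period $E_i\in\{2,\dots,T,\infty\}$ onward. Its treatment path is $D_i^e$ if it is first exposed in period $e$, and $D_i^\infty$ if it is never exposed. We maintain the exclusion restriction, so that potential outcomes $Y_{i,t}(d)$ depend only on the treatment path $d$. All variables have finite second moments.

We fix a finite cohort $e$ and use the never exposed cohort as the control group. Both have positive probability. Let $n=T-e+1$ be the number of post-exposure periods, indexed by $l=0,\dots,n-1$. Let $CM_{e,t}=\{D^e_{i,t}>D^\infty_{i,t}\}$ denote the compliers in period $t$.

\begin{Assumption}[Limited additive carryover]\label{as1}
For a known integer $0\le L<n$,
\[
Y_{i,t}(d)=Y_{i,t}(0)+\sum_{k=0}^{L}\tau_{i,t,k}\,d_{t-k},\qquad\text{where } d_s=0\text{ for }s\le0.
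\]
\end{Assumption}

The case $L=0$ is Miyaji's no carryover assumption. We impose no a priori bound on the effects $\tau_{i,t,k}$.

\subsection{Target parameter}
Our target is the cumulative effect
\[
\theta_e=\E\Big[\sum_{k=0}^L\tau_{i,e+k,k}\ \Big|\ E_i=e,\ CM_{e,e}\Big].
\]
It adds up all the effects of being treated in period $e$, for the units that the instrument moves into treatment in that period. If $\tau_{i,t,k}$ does not depend on $t$, it is also their long-run effect of sustained treatment. When $L=0$, it is Miyaji's $CLATT_{e,e}$.

\subsection{Identifying assumptions}
Define the first stage and reduced form DID estimands by
\begin{align*}
\pi_l&=\E[D_{i,e+l}-D_{i,e-1}\mid E_i=e]-\E[D_{i,e+l}-D_{i,e-1}\mid E_i=\infty],\\
\rho_l&=\E[Y_{i,e+l}-Y_{i,e-1}\mid E_i=e]-\E[Y_{i,e+l}-Y_{i,e-1}\mid E_i=\infty],
\end{align*}
and set $\pi_l=0$ for $l<0$. The Wald-DID estimand is $w^{DID}_{e,e+l}=\rho_l/\pi_l$. The next assumption collects Miyaji's conditions on the first stage.

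\begin{Assumption}[First stage]\label{as2}
(a) $D^e_{i,t}=D^\infty_{i,t}$ for $t<e$. (b) $D^e_{i,t}\ge D^\infty_{i,t}$ for $t\ge e$. (c) For $t\ge e$, the mean of $D^\infty_{i,t}-D^\infty_{i,t-1}$ is the same in cohorts $e$ and $\infty$. (d) $\pi_l>0$ for $0\le l<n$.
\end{Assumption}

Let $\delta_l$ be the difference between cohorts $e$ and $\infty$ in the mean of $Y_{i,e+l}(D_i^\infty)-Y_{i,e-1}(D_i^\infty)$.

\begin{Assumption}[Parallel trends in the outcome, up to $\varepsilon$]\label{as3}
$|\delta_l|\le\varepsilon$ for $0\le l<n$.
\end{Assumption}

\begin{Assumption}[Stable lag effects]\label{as4}
There are numbers $\beta_0,\dots,\beta_L$ such that $\E[\tau_{i,t,k}\mid E_i=e,CM_{e,t-k}]=\beta_k$ whenever $e+k\le t\le T$.
\end{Assumption}

Assumption \ref{as4} gives $\theta_e=\sum_k\beta_k$. It allows effects to differ across units, lags and cohorts. Some such restriction is needed, since otherwise a lagged effect could not be told apart from a change in the contemporaneous effect.

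Let $\Pi$ be the $n\times(L+1)$ matrix with entries $\pi_{l-k}$. It has full column rank because $\pi_0\ne0$. We call $\omega\in\mathbb R^n$ \emph{admissible} if $\Pi'\omega=\mathbf 1$, and define the \emph{amplification factor}
\begin{equation}\label{dual}
\Gamma(\pi)=\min\{\|\omega\|_1:\Pi'\omega=\mathbf 1\}=\max\{\mathbf 1'b:\|\Pi b\|_\infty\le1\}.
\end{equation}
The second equality is linear programming duality.

\begin{Theorem}\label{thm1}
Suppose Assumptions \ref{as1}--\ref{as4} hold.
\begin{itemize}
\item[(i)] If $\varepsilon=0$, then $\theta_e=\sum_l\omega_l\pi_l\,w^{DID}_{e,e+l}$ for every admissible $\omega$, and the weights $\omega_l\pi_l$ sum to one.
\item[(ii)] For any $\varepsilon\ge0$, a minimizer $\omega$ in \eqref{dual} satisfies $|\omega'\rho-\theta_e|\le\Gamma(\pi)\varepsilon$. If the data are generated with $\delta=0$ and cumulative effect $\theta^\circ$, the identified set for $\theta_e$ under tolerance $\varepsilon$ is exactly $[\theta^\circ-\Gamma(\pi)\varepsilon,\ \theta^\circ+\Gamma(\pi)\varepsilon]$.
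\end{itemize}
\end{Theorem}
\begin{proof}See Appendix.\end{proof}

Without carryover, $\Gamma(\pi)=1/\max_l\pi_l$ is the usual cost of dividing by a first stage. Theorem \ref{thm1} shows that $\Gamma(\pi)$ takes over this role when $L>0$.

\section{Estimation and inference}\label{sec3}
In this section, we set $\varepsilon=0$ and relate $\Gamma(\pi)$ to sampling error. Let $U_i\in\mathbb R^n$ have entries
\[
U_{i,l}=Y_{i,e+l}-Y_{i,e-1}-\sum_{k\le\min\{l,L\}}\beta_k(D_{i,e+l-k}-D_{i,e-1}),
\]
and let $\Sigma=\sum_{g\in\{e,\infty\}}\operatorname{Var}(U_i\mid E_i=g)/\Prb(E_i=g)$. Let $\hat\rho$, $\hat\Pi$ and $\hat\Sigma$ be sample analogs, where $\hat\Sigma$ uses the least squares coefficient of $\hat\rho$ on $\hat\Pi$ in place of $\beta$. The minimum distance estimator is $\hat\theta_e=\hat\omega'\hat\rho$, where $\hat\omega$ minimizes $\omega'\hat\Sigma\omega$ subject to $\hat\Pi'\omega=\mathbf 1$.

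\begin{Theorem}\label{thm2}
(i) Suppose Assumptions \ref{as1}--\ref{as4} hold with $\varepsilon=0$ and $\Sigma$ is nonsingular. As $N\to\infty$ with the model fixed, $\sqrt N(\hat\theta_e-\theta_e)$ converges to a centered normal distribution with variance at most $\Gamma(\pi)^2\max_l\Sigma_{ll}$.

(ii) Fix $L<n$, $\pi\in(0,1]^n$ and $N$. There are two models that satisfy Assumptions \ref{as1}--\ref{as4} with $\varepsilon=0$, have first stage $\pi$, have effects common to all units, and have within-cohort outcome variances at most one, such that every estimator $\tilde\theta$ satisfies
\[
\E|\tilde\theta-\theta_e|\ge\frac{\Gamma(\pi)}{4\sqrt N}
\]
in at least one of them. If outcomes must also be serially independent within cohorts, the same holds with the bound $\Gamma(\pi)/(3\sqrt{nN})$.
\end{Theorem}
\begin{proof}See Appendix.\end{proof}

The lower bound applies to nonlinear estimators, and to researchers who know $\pi$. A large amplification factor is thus a property of the design itself.

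\section{The worst-case amplification}\label{sec4}
In this section, we determine how large $\Gamma(\pi)$ can be when the instrument is relevant in every period. Put
\[
m=n-L,\qquad\lambda=\frac nm=\frac1{1-L/n}.
\]
Here $m$ counts the periods in which all lags of the treatment date from after the exposure. For $0<c\le1$ and $1\le V\le\infty$, let
\[
\mathcal P(c,V)=\Big\{\pi\in[c,1]^n:\ \sum_{l=0}^{n-1}|\pi_l-\pi_{l-1}|\le V\Big\}.
\]
The choice $V=\infty$ leaves the shape of the path unrestricted.

\begin{Theorem}\label{thm3}
There are absolute constants $0<C_1<C_2<\infty$ such that, for all $L\ge0$, $m\ge1$, $0<c\le1/3$ and $1\le V\le\infty$,
\[
\Big(\frac vc\Big)^{C_1\lambda}\le\sup_{\pi\in\mathcal P(c,V)}\Gamma(\pi)\le\Big(\frac vc\Big)^{C_2\lambda},\qquad v=\min\{V,\lambda,m\}.
\]
Moreover, the path with $\pi_l=c$ for $0\le l<m$ and $\pi_l=1$ for $l\ge m$ satisfies
\begin{equation}\label{twostep}
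\Gamma(\pi)\ge\frac1c\sum_{j=0}^{\lfloor L/m\rfloor}\Big(\frac{1-c}{c}\Big)^j.
\end{equation}
\end{Theorem}
\begin{proof}See Appendix.\end{proof}

Since $1\le v\le\lambda$, the following is immediate.

\begin{Corollary}\label{cor1}
Fix $0<c\le1/3$ and $1\le V\le\infty$. Along any sequence of pairs $L<n$, the quantity $\sup_{\mathcal P(c,V)}\Gamma$ is bounded if and only if $L/n$ is bounded away from one.
\end{Corollary}

For an example, take ten post-exposure periods. Suppose that one third of the cohort complies in the first two periods and that everyone complies afterwards. Without carryover, $\Gamma=1$. With $L=8$, \eqref{twostep} gives $\Gamma\ge93$, although the first stage is large in every period.

We now explain the idea of the proof. Write $P(z)=\sum_l\pi_lz^l$ and $F(z)=(1-z)P(z)$, and expand $1/F(z)=\sum_jg_jz^j$. Solving for the lag effects one at a time corresponds to the \emph{recursive weights}
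\begin{equation}\label{rec}
\omega_l=g_{L-l}\quad(l\le L),\qquad\omega_l=0\quad(l>L).
\end{equation}
They are admissible because $P/F=1/(1-z)$, and they are the only admissible weights when $m=1$. They grow exponentially in $L$ if $F$ has a zero inside the unit disc, as it can when take-up rises.

The additional periods can be used to cancel the most harmful zeros. Monotonicity and relevance give $F\ge c$ on $[0,1)$, which limits how many zeros lie at each distance from $z=1$, the point at which lag effects are summed. The upper bound exploits this at all distances at once, and so it does not deteriorate as $L$ and $m$ grow in proportion. The lower bound constructs paths with too many harmful zeros to cancel.

\begin{Remark}
We have not optimized $C_1$ and $C_2$, and they are not suited to numerical use. In an application, $\Gamma(\hat\pi)$ can be computed from the linear program \eqref{dual}. The upper bound concerns the cumulative effect, and we make no corresponding claim for individual lag effects.
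\end{Remark}

\section{Extensions}\label{sec5}
This section considers four changes to the conditions on the first stage.

\subsubsection*{Absorbing treatment}
If the paths $D_i^e$ and $D_i^\infty$ each change status at most $S$ times, then $\sum_l|\pi_l-\pi_{l-1}|\le2S$. An absorbing treatment therefore permits $V=2$. Conversely, the path in \eqref{twostep} arises from an absorbing treatment with an untreated control group. Hence, for $c\le1/3$, the worst case over absorbing treatments is $(1/c)^{\Theta(\lambda)}$. Miyaji contrasts DID-IV with the design of \citet{dCDH}, which makes adoption monotone over time. Here such a restriction removes the term $\min\{\lambda,m\}$, but leaves the threshold in Corollary \ref{cor1} unchanged.

\subsubsection*{Falling first stages}
If $\pi_0\ge\pi_1\ge\dots>0$, all coefficients of $F$ after the first are nonpositive, so every $g_j$ is nonnegative. The weights \eqref{rec} are then nonnegative and satisfy $\sum_l\omega_l\pi_l=1$, which gives $\Gamma(\pi)\le1/\pi_L$. Amplification beyond $1/c$ thus requires the complier share to rise at some point.

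\subsubsection*{Relevance on average}
The proof of the upper bound uses $\pi_l\ge c$ only to obtain $F\ge c$ on $[0,1)$, after continuing the path with ones. Since $F(x)=(1-x)^2\sum_l(\pi_0+\dots+\pi_l)x^l$, it suffices that every running average of $\pi\in[0,1]^n$ be at least $c$. In particular, the bound allows some later periods to have no compliers.

\subsubsection*{The direction of monotonicity}
Miyaji states monotonicity period by period and then works with a common direction. Suppose instead that the direction can change, so that any $\pi\in[-1,1]^n$ is possible. If $\pi_0\neq0$ and $\tau_{i,t,k}=\beta_k$ throughout cohort $e$, Theorem \ref{thm1}(ii) holds with the same proof. Corollary \ref{cor1}, however, fails.

\begin{Theorem}\label{thm4}
For all $0\le L<n$, there is a path with $1/3\le(-1)^l\pi_l\le1$ for $0\le l<n$ and
\[
\Gamma(\pi)\ge\frac12\exp\Big(\frac{L}{144\sqrt n}\Big).
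\]
\end{Theorem}
\begin{proof}See Appendix.\end{proof}

When $n=2L$, a common direction therefore makes the difference between a bounded factor and one that is exponential in $\sqrt L$.

\section{Conclusion}\label{sec6}
We have studied how far the no carryover assumption of staggered DID-IV designs can be relaxed, when lag effects are additive and stable and complier shares are bounded away from zero. In the worst case over first stage paths, the cost stays bounded exactly when a fixed fraction of the post-exposure window lies beyond the carryover horizon. Otherwise it grows at least exponentially in $1/(1-L/n)$. The best constants in the exponent remain open.

\appendix
\section{Proofs}
We identify a vector $b=(b_0,\dots,b_L)$ with the polynomial $B(z)=\sum_kb_kz^k$. Then $\mathbf 1'b=B(1)$, and $\Pi b$ lists the first $n$ coefficients of $BP$, however the path is continued beyond $n-1$. We call $\Pi b$ the \emph{output} of $B$. Since $B(1)=\omega'\Pi b$ for admissible $\omega$,
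\begin{equation}\label{test}
|B(1)|\le\Gamma(\pi)\|\Pi b\|_\infty
\end{equation}
holds for complex $b$ as well. For a polynomial, $\|\cdot\|_1$ is the sum of the moduli of its coefficients. The letter $C$ denotes absolute constants that may change from line to line.

\paragraph{Proof of Theorem \ref{thm1}}
\begin{proof}
By Assumption \ref{as2}, $\pi_l=\E[D^e_{i,e+l}-D^\infty_{i,e+l}\mid E_i=e]=\Prb(CM_{e,e+l}\mid E_i=e)$. By Assumptions \ref{as1}, \ref{as2} and \ref{as4},
\[
\rho_l=\delta_l+\sum_{k\le\min\{l,L\}}\E[\tau_{i,e+l,k}(D^e_{i,e+l-k}-D^\infty_{i,e+l-k})\mid E_i=e]=\delta_l+\sum_k\beta_k\pi_{l-k}.
\]
Hence $\omega'\rho=\theta_e+\omega'\delta$ for admissible $\omega$. The first row of $\Pi'\omega=\mathbf 1$ reads $\sum_l\omega_l\pi_l=1$. This proves (i) and the inequality in (ii), and it shows that the identified set lies in the stated interval.

For the converse, take any real $b$ with $\|\Pi b\|_\infty\le\varepsilon$. In cohort $e$, add $b_k$ to $\tau_{i,t,k}$ and subtract $\sum_kb_kD^e_{i,t-k}$ from $Y_{i,t}(0)$. The observed data do not change, and Assumptions \ref{as1}, \ref{as2} and \ref{as4} still hold. The never exposed outcome changes by $\sum_kb_k(D^\infty_{i,t-k}-D^e_{i,t-k})$, so $\delta$ becomes $-\Pi b$ and Assumption \ref{as3} holds. The cumulative effect becomes $\theta^\circ+\mathbf 1'b$. By \eqref{dual}, these values fill the interval.
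\end{proof}

\paragraph{Proof of Theorem \ref{thm2}}
\begin{proof}
(i) With probability tending to one, $\hat\omega=\hat\Sigma^{-1}\hat\Pi(\hat\Pi'\hat\Sigma^{-1}\hat\Pi)^{-1}\mathbf 1$ and $\hat\theta_e-\theta_e=\hat\omega'(\hat\rho-\hat\Pi\beta)$. The vector $\hat\rho-\hat\Pi\beta$ is the difference of the two cohort sample means of $U_i$, whose population means coincide. Thus $\sqrt N(\hat\rho-\hat\Pi\beta)\to_d\mathcal N(0,\Sigma)$. Also, $\hat\omega$ converges in probability to the admissible minimizer of $\omega'\Sigma\omega$. The claim follows from $\omega'\Sigma\omega\le\|\omega\|_1^2\max_l\Sigma_{ll}$, applied to a minimizer in \eqref{dual}.

(ii) Let $b$ attain the maximum in \eqref{dual} and let $q=\Pi b$. Take $T=n+1$ and two equally likely cohorts, $e=2$ and $\infty$. Let $\xi_i$ be uniform on $[0,1]$ and $u_i\sim\mathcal N(0,\Lambda)$ with $\Lambda=(I+qq')/2$, where $E_i$, $\xi_i$ and $u_i$ are independent. Set $D_i^\infty=0$, $D^e_{i,1}=0$ and $D^e_{i,e+l}=1\{\xi_i\le\pi_l\}$. For a scalar $h$, set $\tau_{i,t,k}=hb_k$, $Y_{i,1}(0)=0$, and
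\[
Y_{i,e+l}(0)=u_{i,l}+h\,1\{E_i=e\}\Big(q_l-\sum_kb_kD^e_{i,e+l-k}\Big).
\]
The never exposed outcomes have mean zero in both cohorts. All assumptions therefore hold, with $\theta_e=h\Gamma(\pi)$. The observed outcome is $Y_{i,e+l}=u_{i,l}+hq_l1\{E_i=e\}$, and $\Lambda_{ll}\le1$.

The Kullback--Leibler divergence between the samples under $h$ and under $0$ is $Nh^2q'\Lambda^{-1}q/4$, and $q'\Lambda^{-1}q\le2$. For $h=N^{-1/2}$, Pinsker's inequality bounds their total variation distance by $1/2$. The two risks of any estimator then sum to at least $h\Gamma(\pi)/2$, which proves the first bound. For the second, take $\Lambda=I$ and $h=\sqrt{2/(nN)}$, and use $q'q\le n$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm3}: the upper bound}
We first show that the zeros of a bounded function can be divided out of a parabolic region at a controlled cost.

\begin{Lemma}\label{lem1}
Let $K\ge A\ge1$ and $y(x)=\max\{1,x/K\}$. Let $h$ be holomorphic on $\re s>0$ with $|h|\le1$, and suppose that
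\[
J(x):=-\log|h(x)|\le9A\,y(x)^{1/6}\qquad\text{for all }x>0.
\]
Let $\Omega=\{\sigma+it:\sigma\ge72A\,y(|t|)^{1/2}\}$. There is an entire function $W$ with $|W(-1)|\ge1$ such that $W/h$ is holomorphic on a neighborhood of $\Omega$ and
\[
\log|W(s)|\le CKy(|s|)^{2/3}\quad(s\in\mathbb C),\qquad\log\Big|\frac{W(s)}{h(s)}\Big|\le CKy(|s|)^{2/3}\quad(s\in\Omega).
\]
\end{Lemma}
\begin{proof}
The Blaschke factorization of $h$ gives $-\log|h(s)|=u(s)+\sum_\zeta G(s,\zeta)$. Here $u\ge0$ is harmonic, $\zeta$ runs over the zeros of $h$ with multiplicity, and
\[
G(s,\zeta)=\log\Big|\frac{s+\bar\zeta}{s-\zeta}\Big|=-\frac12\log\big(1-p(s,\zeta)\big),\qquad p(s,\zeta)=\frac{4\re s\,\re\zeta}{|s+\bar\zeta|^2}.
\]
We have $G\ge p/2$ always, and $G\le p$ when $p\le3/4$. In particular,
\begin{equation}\label{budget}
u(x)+\frac12\sum_\zeta p(x,\zeta)\le J(x)\qquad(x>0).
\end{equation}

First, we construct $W$. Call a zero \emph{deep} if $\re\zeta\ge A\,y(|\zeta|)^{1/2}$. A deep zero with $x/2<|\zeta|\le x$ has $p(x,\zeta)\ge\re\zeta/x\ge A(y(x)/2)^{1/2}/x$. By \eqref{budget}, the number of these zeros is at most $26x\,y(x)^{-1/3}\le26K(x/K)^{2/3}$. Summing over $x,x/2,x/4,\dots$, we find that the number $\nu(x)$ of deep zeros with $|\zeta|\le x$ is at most $CK(x/K)^{2/3}$. Consequently,
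\begin{equation}\label{prod}
\sum_{\zeta\text{ deep}}\log\Big(1+\frac x{|\zeta|}\Big)=\int_0^\infty\frac{x\,\nu(r)}{r(r+x)}\,dr\le CK(x/K)^{2/3}.
\end{equation}
Thus $W(s)=\prod_{\zeta\text{ deep}}(1-s/\zeta)$ is entire and satisfies the first bound. Since $\re\zeta>0$, we have $|W(-1)|\ge1$.

Next, let $s=\sigma+it\in\Omega$ and $x=|s|$. Each of $36A^2$, $36A^2|t|/K$ and $36A^2\sigma/K$ is at most $\sigma^2/2$. As $x\le\sigma+|t|$, it follows that
\begin{equation}\label{depth}
\sigma\ge6A\,y(x)^{1/2}.
\end{equation}
Every zero in $\Omega$ is therefore deep, and $W/h$ has no poles in $\Omega$. By continuity, it suffices to prove the second bound when $h(s)\ne0$. We split the zeros into two classes.

Suppose $p(s,\zeta)>3/4$, that is, $|s-\zeta|<|s+\bar\zeta|/2$. Then $|\sigma-\re\zeta|<(\sigma+\re\zeta)/2$, so $\re\zeta>\sigma/3$. Also, $|s+\bar\zeta|\le|s-\zeta|+2\sigma$ gives $|s-\zeta|<2\sigma$, so $|\zeta|<3x$. By \eqref{depth}, such a zero is deep. Its total contribution to $\log|W/h|$ is
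\[
G(s,\zeta)+\log|1-s/\zeta|=\log\frac{|s+\bar\zeta|}{|\zeta|}\le\log\Big(1+\frac x{|\zeta|}\Big).
\]

For every other zero, $G(s,\zeta)\le p(s,\zeta)\le(9x/\sigma)p(x,\zeta)$, because $|x+\bar\zeta|\le|s+\bar\zeta|+2x\le(3x/\sigma)|s+\bar\zeta|$. If this zero is deep, its factor in $W$ adds at most $\log(1+x/|\zeta|)$.

Finally, Harnack's inequality in the half-plane gives $u(s)\le4u(x)/p(s,x)\le(4x/\sigma)u(x)$. Combining these bounds with \eqref{budget}--\eqref{depth},
\[
\log\Big|\frac{W(s)}{h(s)}\Big|\le\frac{18x}\sigma J(x)+\sum_{\zeta\text{ deep}}\log\Big(1+\frac x{|\zeta|}\Big)\le CKy(x)^{2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Fix $\pi\in\mathcal P(c,V)$ and continue it by $\pi_l=1$ for $l\ge n$. Let $B$ have degree at most $L$ and output $q$ with $\|q\|_\infty\le1$. Then
\begin{equation}\label{split}
B(z)P(z)=Q(z)+z^nR(z),\qquad Q(z)=\sum_{l<n}q_lz^l,
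\end{equation}
where $R$ is a power series with bounded coefficients. Put $A=\log(4v/c)\ge1$ and $K=\lambda A$, and define $y$ and $\Omega$ as in Lemma \ref{lem1}. We show that $|B(1)|\le e^{CK}$. This suffices, since $4v/c\le(v/c)^3$.

\emph{Step 1: a bounded function on the half-plane.} Let $z=e^{-(s+1)/m}$, so that $z=1$ at $s=-1$ and $z^{-n}=e^{\lambda(s+1)}$. For $\re s\ge0$,
\begin{equation}\label{ratio}
\frac{|1-z|}{1-|z|}\le\min\{|s+1|,4m\}.
\end{equation}
The first bound follows from $|1-e^{-a}|=|a\int_0^1e^{-at}dt|\le|a|(1-e^{-\re a})/\re a$ with $a=(s+1)/m$. The second follows from $1-e^{-1/m}\ge1/(2m)$.

The polynomial $F=(1-z)P$ satisfies $|F(z)|\le|1-z|/(1-|z|)$ and $|F(z)|\le\|F\|_1\le V+1$. Hence, for $\re s\ge0$,
\[
|F(z)|\le4v\max\{1,|s+1|/\lambda\}\le|M(s)|,\qquad M(s):=4v\Big(1+\frac{s+1}\lambda\Big).
\]
Let $h(s)=F(z)/M(s)$, so that $|h|\le1$. For $z\in[0,1)$, $F(z)$ is a weighted average of the $\pi_l$, and so $F(z)\ge c$. For $x>0$, this gives
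\[
-\log|h(x)|\le A+\log\big(2+Ay(x)\big)\le3A+\log y(x)\le9A\,y(x)^{1/6}.
\]
Let $W$ be the function supplied by Lemma \ref{lem1}.

\emph{Step 2: a decaying multiplier.} Let $\psi(a)=(1-e^{-a})/a$ and $\kappa=\lceil K\rceil$, and define
\[
\Phi(s)=\prod_{j\ge1}\psi(a_js)^\kappa,\qquad a_j=\frac1{10\kappa j^{5/4}}.
\]
Since $\kappa\sum_ja_j\le1/2$, $\Phi$ is entire. Also, $\Phi(-1)\ge1$. For $\re a\ge0$ we have $|\psi(a)|\le\min\{1,2/|a|\}$, and there are $\lfloor(|s|/(60\kappa))^{4/5}\rfloor$ indices with $a_j|s|\ge6$. For $\re a<0$ we use $\psi(a)=e^{-a}\psi(-a)$. Hence there is an absolute $\eta>0$ such that
\begin{equation}\label{phi}
\log|\Phi(s)|\le\tfrac12\max\{0,-\re s\}+CK-\eta Ky(|s|)^{4/5}\qquad(s\in\mathbb C).
\end{equation}

\emph{Step 3: an exact formula for $B(1)$.} Orient $\partial\Omega$ upward. We claim that
\begin{equation}\label{res}
W(-1)\Phi(-1)B(1)=\frac1{2\pi i}\int_{\partial\Omega}W(s)\Phi(s)\,z^{-n}B(z)\,\frac{ds}{s+1}.
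\end{equation}
In this step, implied constants may depend on all parameters and on $B$. Because $n-k\ge m$ for $k\le L$, we have $|z^{-n}B(z)|=O(e^{\re s})$ for $\re s\le0$. Between the imaginary axis and $\partial\Omega$, we have $|z^{-n}B(z)|\le\exp O(1+|s|^{1/2})$. By Lemma \ref{lem1} and \eqref{phi}, the integrand decays faster than any power of $|s|$ to the left of $\partial\Omega$. Closing the contour to the left picks up the residue at $s=-1$ and proves \eqref{res}.

By \eqref{split}, $z^{-n}B=(z^{-n}Q+R)(1-z)/(Mh)$. On $\Omega$, the function $R(z)$ is holomorphic and bounded, and $|M|\ge1$. By Lemma \ref{lem1} and \eqref{phi}, the part of the integrand containing $R$ is holomorphic on $\Omega$ and decays there faster than any power of $|s|$. Closing the contour to the right shows that its integral vanishes. Therefore,
\[
W(-1)\Phi(-1)B(1)=\frac1{2\pi i}\int_{\partial\Omega}\frac{W(s)}{h(s)}\,\Phi(s)\,e^{\lambda(s+1)}\,\frac{(1-z)Q(z)}{(s+1)M(s)}\,ds.
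\]

\emph{Step 4: bounding the integral.} All constants are absolute again. By \eqref{ratio} and $\|q\|_\infty\le1$, the last fraction has modulus at most one. At $s=\sigma+it\in\partial\Omega$, write $y=y(|s|)$, which is at least $\max\{1,|t|/K\}$. Since $K=\lambda A$, we have $\lambda(\sigma+1)\le73Ky^{1/2}$. The logarithm of the modulus of the integrand is thus at most
\[
K\big(Cy^{2/3}-\eta y^{4/5}\big)\le CK-\tfrac\eta2Ky^{4/5}\le CK-\tfrac\eta2(|t|/K)^{4/5}.
\]
On $\partial\Omega$ we have $|ds|\le37\,dt$. As $|W(-1)\Phi(-1)|\ge1$, we conclude that $|B(1)|\le CKe^{CK}$, which is at most $e^{CK}$ after enlarging $C$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm3}: the lower bound}
We write $\Gamma_{L,m}$ to show the dependence on $L$ and $m$. The next lemma carries examples from short panels to long ones.

\begin{Lemma}\label{lem2}
Let $\pi'$ be a positive path of length $n'=L'+m'$, and let $r$ be a positive integer with $rL'\le L$ and $rm'\ge m$. Define $\pi_l=\pi'_{\min\{\lfloor l/r\rfloor,n'-1\}}$ for $0\le l<n$. Then $\Gamma_{L,m}(\pi)\ge\Gamma_{L',m'}(\pi')$, and the total variation of $\pi$ is at most that of $\pi'$.
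\end{Lemma}
\begin{proof}
Let $\tilde B$ attain the maximum in \eqref{dual} for $\pi'$, with output $\tilde q$. The polynomial $B(z)=z^{L-rL'}\tilde B(z^r)$ has degree at most $L$, and $B(1)=\tilde B(1)$. Its output at $l<n$ is zero if $l<L-rL'$. Otherwise it is $\tilde q_j$, where $j=\lfloor(l-L+rL')/r\rfloor\le L'+\lfloor(m-1)/r\rfloor\le n'-1$. Repeating entries and truncating a path cannot increase its variation.
\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{Step 1: the two-step path.} Take $m'=1$, $L'=\lfloor L/m\rfloor$ and $\pi'=(c,1,\dots,1)$. Then $F(z)=c+(1-c)z$, and \eqref{rec} gives the only admissible weights. Their $\ell_1$ norm is the right side of \eqref{twostep}. Lemma \ref{lem2} with $r=m$ proves \eqref{twostep}. This path belongs to $\mathcal P(c,1)$. Since $(1-c)/c\ge c^{-1/2}$ and $L'+2\ge\lambda$,
\begin{equation}\label{lb1}
\sup_{\mathcal P(c,V)}\Gamma\ge c^{-\lambda/2}.
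\end{equation}
We will show that $\sup_{\mathcal P(1/3,V)}\Gamma\ge v^{\lambda/500}$ whenever $v$ exceeds an absolute constant $v_0$. For such $v$, the geometric mean of this bound and \eqref{lb1} proves the theorem. For $v\le v_0$, \eqref{lb1} suffices because $v/c\le c^{-C}$.

\emph{Step 2: a path with many zeros inside the disc.} Let $v$ be large, and let $d=3^j$ be the largest power of three with $d\le\sqrt v$. For a polynomial $f$, let $\mathsf M(f)$ be its Mahler measure, the geometric mean of $|f|$ on the unit circle. The polynomial
\[
H(z)=\prod_{i=0}^{j-1}\big(1+z^{3^i}-z^{2\cdot3^i}\big)
\]
has degree $d-1$ and coefficients $\pm1$. Moreover, $\mathsf M(H)=((1+\sqrt5)/2)^j\ge d^{0.43}$. For $u\in[-1,1]$, define
\[
P_u(z)=\frac{2}{3(1-z)}+\frac u3z^dH(z),\qquad F_u(z)=(1-z)P_u(z)=\frac23\big(1+uX(z)\big),
\]
where $X(z)=z^d(1-z)H(z)/2$. The coefficients of $P_u$ lie in $[1/3,1]$, and their total variation is $\|F_u\|_1\le d\le V$.

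For any complex $a$, we have $\frac12\int_{-1}^1\log|u+a|\,du\ge-1$. Hence the average of $\log\mathsf M(1+uX)$ over $u$ is at least $\log\mathsf M(X)-1\ge0.43\log d-\log2-1$. For large $d$, we can therefore fix $u$ with $\log\mathsf M(1+uX)\ge0.4\log d$. By Jensen's formula, the zeros $\zeta$ of $F_u$ in the open unit disc satisfy
\[
\sum_\zeta\log(1/|\zeta|)\ge0.4\log d.
\]
There are at most $2d$ terms. Each is at most $(\log d)/d$, because $1\le|X(\zeta)|\le d|\zeta|^d$. The terms smaller than $(\log d)/(10d)$ sum to at most $0.2\log d$. Thus at least $m':=\lceil d/5\rceil$ zeros $\zeta_1,\dots,\zeta_{m'}$, counted with multiplicity, have modulus at most $\varrho:=d^{-1/(10d)}$.

\emph{Step 3: a lag profile with very small output.} Let $L'=\lceil\lambda m'/4\rceil$ and $n'=L'+m'\le\lambda m'$. Let $\pi'$ consist of the first $n'$ coefficients of $P_u$. Write $F_u=ZG$ with $Z(z)=\prod_{i\le m'}(z-\zeta_i)$, and divide $z^{n'}$ by $Z$:
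\[
z^{n'}=Z(z)B(z)+S(z),\qquad\deg B=L',\quad\deg S<m'.
\]
Then $BP_u=(z^{n'}-S)G/(1-z)$. The first $n'$ coefficients of this series are partial sums of the coefficients of $-SG$, so they have modulus at most $\|S\|_1\|G\|_1$. Also, $|B(1)|\ge2^{-m'}(1-\|S\|_1)$.

The remainder $S$ interpolates $z^{n'}$ at the $\zeta_i$. The divided difference of $z^{n'}$ at $i+1$ nodes is a sum of $\binom{n'}i$ monomials of degree $n'-i$ in those nodes. Newton's formula gives
\[
\|S\|_1\le\sum_{i<m'}\binom{n'}i\varrho^{n'-i}2^i\le(2n')^{m'}\varrho^{L'}\le(2n')^{m'}d^{-\lambda/200}.
\]
Since $\mathsf M(Z)=1$, expanding $G$ in its roots gives $\|G\|_1\le2^{\deg G}\mathsf M(G)\le4^d\mathsf M(F_u)\le4^dd$.

Now $m'\le d\le\sqrt\lambda$ and $n'\le\lambda^{3/2}$, so $2d\,8^d(2n')^{m'}\le e^\lambda$ for large $v$. For large $v$ we then also have $\|S\|_1\le1/2$. By \eqref{test} and $d>\sqrt v/3$,
\[
\Gamma_{L',m'}(\pi')\ge e^{-\lambda}d^{\lambda/200}\ge v^{\lambda/500}
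\]
once $v$ exceeds an absolute constant. Finally, let $r=\lceil m/m'\rceil$. Since $m'\le m$, we have $r\le2m/m'$, and so $rL'\le n/2+2m\le L$ when $\lambda\ge6$. Lemma \ref{lem2} yields the required path in $\mathcal P(1/3,V)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm4}}
\begin{proof}
Let $\kappa=\lceil2\sqrt n\rceil\le3\sqrt n$, $a=1-1/(4\kappa)$ and $\varphi(z)=(a-z)/(1-az)$. Define the path by
\[
P(z)=\frac23\,\frac{\varphi(z)^\kappa}{1+z}=\frac23\Big(\frac1{1+z}-(1-a)\sum_{j<\kappa}\frac{\varphi(z)^j}{1-az}\Big),
\]
where we used $\varphi(z)-1=-(1-a)(1+z)/(1-az)$. The functions $\sqrt{1-a^2}\,\varphi^j/(1-az)$ are orthonormal on the unit circle, as the change of variable $z\mapsto\varphi(z)$ shows. The squared coefficients of the subtracted term therefore sum to $\kappa(1-a)/(1+a)\le1/4$. It follows that $1/3\le(-1)^l\pi_l\le1$.

Let $r=24\kappa$ and $p=\lfloor L/r\rfloor$. We show that $\Gamma(\pi)\ge e^{p/2}$, which suffices because $p\ge L/(72\sqrt n)-1$. If $p=0$, take $B=1$ in \eqref{test}. Otherwise, take
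\[
B(z)=(1+z)U(z)^p,\qquad U(z)=\frac{1-z^r}{r(1-z)}.
\]
Then $\deg B\le L$, $B(1)=2$ and $BP=\frac23U^p\varphi^\kappa$. Both $U$ and $\varphi$ have modulus at most one in the unit disc.

Consider the circle $|z|=e^{-\sigma}$ with $\sigma=p/(2n)\le1/2$. If $|1-z|>1/(4\kappa)$, then $|U(z)|\le1/3$. If $|1-z|\le1/(4\kappa)$, then $|1-az|\le1/(2\kappa)$, so
\[
1-|\varphi(z)|^2=\frac{(1-a^2)(1-|z|^2)}{|1-az|^2}\ge\kappa\sigma\quad\text{and}\quad|\varphi(z)|^\kappa\le e^{-\kappa^2\sigma/2}\le e^{-p}.
\]
In both cases $|BP|\le e^{-p}$. By Cauchy's estimate, the first $n$ coefficients of $BP$ have modulus at most $e^{n\sigma-p}=e^{-p/2}$. The claim follows from \eqref{test}.
\end{proof}

\end{document}
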